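# A Short Proof That Heavy-ball Algorithms Escape Strict Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Li, Quan, Jiang, Li and Dou showed that heavy-ball gradient descent and the heavy-ball proximal point algorithm, started at random, almost never converge to a strict saddle point. Their proof rests on the center-stable manifold theorem. We give a self-contained proof, about a page long, that treats both algorithms at once. It applies Parseval's identity to the generating function of the difference of two trajectories, and it uses only one eigenvector of the Hessian. It works for every $\mathcal C^2$ objective, every positive stepsize and every nonzero inertial parameter. We also prove the accompanying convergence statements. An example shows that the conclusion "the limit is a local minimizer" needs an additional hypothesis, such as the usual strict saddle property.

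## 1 Introduction

Let $f:\mathbb R^N\to\mathbb R$ be a $\mathcal C^2$ function, not necessarily convex. A first-order method for the problem

$$\operatorname*{minimize}_{x\in\mathbb R^N} f(x)$$

may converge to a saddle point. For two heavy-ball methods, [Sun et al., 2019] proved that the starting points which lead to a strict saddle form a set of measure zero. The purpose of this paper is to prove that result by elementary means.

### 1.1 Heavy-ball Algorithms

Fix a stepsize $\gamma>0$, an inertial parameter $\beta$, and starting points $x^0,x^1$. Heavy-ball gradient descent (HBGD), due to [Polyak, 1964], is the iteration

$$x^{k+1}=x^k+\beta(x^k-x^{k-1})-\gamma\nabla f(x^k),\qquad k\ge1. \tag{1}$$

Its implicit counterpart is the heavy-ball proximal point algorithm (HBPPA) of [Alvarez, 2000]:

$$x^{k+1}\in\operatorname*{arg\,min}_{u}\Big\{\gamma f(u)+\tfrac12\|u-x^k-\beta(x^k-x^{k-1})\|^2\Big\},\qquad k\ge 1. \tag{2}$$

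If there are several minimizers, we allow any of them to be chosen. For nonconvex $f$, the convergence of HBGD was studied by [Zavriev and Kostyuk, 1993] and [Ochs et al., 2014], and that of HBPPA by [Sun et al., 2019].

### 1.2 Saddle Avoidance for First-order Algorithms

[Lee et al., 2016] deduced saddle avoidance for gradient descent from the center-stable manifold theorem [Shub, 1987, Theorem III.7]. A countable covering argument extends this to non-isolated saddles [Panageas and Piliouras, 2017], and [Lee et al., 2019] turned the method into a general criterion. [O'Neill and Wright, 2019] applied the manifold theorem to HBGD, viewed as a map on pairs of consecutive iterates. [Sun et al., 2019] verified the general criterion for both (1) and (2), also on the space of pairs.

Recent papers prove the dynamical input itself, in settings more general than ours. [Muşat and Boumal, 2026] use the graph transform for non-autonomous iterations. [Qiu et al., 2026] use a Lyapunov–Perron construction for stochastic ones. Both construct Lipschitz graphs that contain the states trapped near a saddle.

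### 1.3 Difficulty in the Existing Proofs

A complete proof along the existing route has three stages.

1. Differentiate the iteration on $\mathbb R^{2N}$, implicitly in the case of HBPPA, and analyze the eigenvalues of its nonsymmetric Jacobian.
2. Split $\mathbb R^{2N}$ into invariant subspaces and choose norms adapted to the splitting.
3. Cut off the nonlinearity and construct an invariant graph by a fixed point argument in a space of functions or sequences.

A citation of the manifold theorem stands for the last two stages. The classical invariant cone argument can replace the third, but it still requires the first two.

### 1.4 Contribution

Our proof uses none of these stages. Take two trajectories that stay near a strict saddle, share their first point, and differ at the second point by an eigenvector of negative curvature. The generating function $D$ of their difference satisfies $\|D\|_\rho\le\rho\|D\|_\rho$ for a suitable norm and some $\rho<1$. So the trajectories coincide, and Fubini's theorem gives measure zero. The whole argument is in Sections 4.1 and 4.2. It needs no restriction on the stepsize, and it allows the proximal step to be multivalued.

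Several ingredients are borrowed.

- Comparing two trajectories in an exponentially weighted norm belongs to the Lyapunov–Perron tradition; see [Irwin, 1980]. In optimization, [Jin et al., 2017] compare two runs that differ along a direction of negative curvature.
- The estimate by Parseval's identity is a small-gain argument from control theory [Zames, 1966]. Instability criteria of a related kind appear in [Brockett and Lee, 1967] and [Takeda and Bergen, 1973].
- The covering step is that of [Panageas and Piliouras, 2017]. The explicit backward map for HBGD appears in [O'Neill and Wright, 2019].

What we add is the short computation in Section 4.1. There, evaluation at one root of a scalar quadratic takes the place of the spectral splitting.

To cover the theorems of [Sun et al., 2019] in full, we also prove that the iterates converge. This part is the standard energy argument, as in [Absil et al., 2005] and [Ochs et al., 2014], written once for both algorithms.

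One correction is necessary. Theorems 1 and 2 of [Sun et al., 2019] call the limit a local minimizer without assuming the strict saddle property. In that form they are false (Example 1). We prove that conclusion under the strict saddle property, and the other conclusions without it.

## 2 Preliminaries

Norms of vectors are Euclidean, and norms of matrices are spectral. A *null set* is a set of Lebesgue measure zero.

**Definition 1.** A point $x^*$ is a *strict saddle* if $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ has a negative eigenvalue. The function $f$ has the *strict saddle property* if each critical point is a local minimizer or a strict saddle.

**Definition 2.** Put $\sigma=0$ for HBGD and $\sigma=1$ for HBPPA. A *trajectory* is a sequence $(x^k)_{k\ge0}$ in $\mathbb R^N$ such that

$$x^{k+1}-(1+\beta)x^k+\beta x^{k-1}+\gamma\nabla f(x^{k+\sigma})=0,\qquad k\ge1. \tag{3}$$

We write $X_\sigma$ for the set of strict saddles $x^*$ with $I+\sigma\gamma\nabla^2f(x^*)\succeq0$.

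Every run of either algorithm is a trajectory. For HBPPA, (3) is the first-order optimality condition in (2), and the second-order condition is $I+\gamma\nabla^2f(x^{k+1})\succeq0$. The latter passes to the limit. Hence, for both algorithms, *a strict saddle that is the limit of a run belongs to $X_\sigma$*.

Let $0<\rho<1$, and let $U(z)=\sum_{k\ge0}u_kz^k$ have bounded coefficients $u_k\in\mathbb R^N$. Parseval's identity says that

$$\|U\|_\rho^2:=\sum_{k\ge0}\|u_k\|^2\rho^{2k}=\frac1{2\pi}\int_0^{2\pi}\|U(\rho\exp(i\phi))\|^2\,d\phi<\infty. \tag{4}$$

The following standard inequality is used only to prove convergence for semi-algebraic $f$. It plays no part in saddle avoidance.

**Lemma 1** (Łojasiewicz inequality; see [Bolte et al., 2007, Theorem 3.1]). *Let $f$ be $\mathcal C^1$ and semi-algebraic, and let $\nabla f(x^*)=0$. There are $C>0$, $\theta\in[\frac12,1)$ and a neighborhood $V$ of $x^*$ such that $|f(x)-f(x^*)|^\theta\le C\|\nabla f(x)\|$ for all $x\in V$.*

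## 3 Main Results

Throughout, $f$ is $\mathcal C^2$, $\gamma>0$ and $\beta\ne0$. The first lemma replaces the manifold theorem.

**Lemma 2.** *Let $x^*\in X_\sigma$, and let $e$ be a unit eigenvector of $\nabla^2f(x^*)$ with negative eigenvalue. There is a closed ball $B$ of positive radius, centered at $x^*$, with the following property. If two trajectories $(x^k)$ and $(y^k)$ lie in $B$ and satisfy $x^0=y^0$ and $x^1-y^1\in\mathbb Re$, then they are equal.*

**Theorem 1.** *For both HBGD and HBPPA, the pairs $(x^0,x^1)$ from which some run converges to a strict saddle form a null set in $\mathbb R^{2N}$.*

Theorem 1 contains the avoidance results of [Sun et al., 2019, Lemmas 2 and 4]. Those assume $\|\nabla^2f\|\le L$, together with $0<\beta<1$ and $\gamma<2(1-\beta)/L$ for HBGD, or $0<\beta<\frac12$ and $\gamma<1/L$ for HBPPA. By Fubini's theorem, the conclusion can also be stated in terms of $x^0$: for almost every $x^1$, the exceptional points $x^0$ form a null set in $\mathbb R^N$.

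Conditions on the parameters enter only when we want the iterates to converge.

**Assumption 1.** The function $f$ is bounded below and $\|\nabla^2f(x)\|\le L$ for all $x$. For HBGD, $0<\beta<1$ and $0<\gamma<2(1-\beta)/L$. For HBPPA, $0<\beta<\frac12$ and $\gamma>0$.

**Assumption 2.** The function $f$ is coercive. In addition, $f$ is semi-algebraic or all its critical points are isolated.

**Lemma 3.** *Under Assumption 1, every run of either algorithm satisfies $\nabla f(x^k)\to0$. If Assumption 2 also holds, the run converges to a critical point.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $(x^0,x^1)$ have a probability density on $\mathbb R^{2N}$. For both algorithms, $x^k$ converges to a critical point $x^*$, and $\nabla^2f(x^*)\succeq0$ with probability one. If $f$ has the strict saddle property, then $x^*$ is a local minimizer with probability one.*

This gives Theorems 1 and 2 of [Sun et al., 2019], with the correction described in Section 1.4 and with no upper bound on the stepsize of HBPPA. Two examples explain the form of the hypotheses. Neither is needed for the proofs.

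**Example 1** (the strict saddle property cannot be dropped). The function $f(x)=(x^3+x^4)/(1+x^2)$ on $\mathbb R$ is coercive and semi-algebraic. It has finitely many critical points, and $L:=\sup|f''|$ is finite. Let $0<\beta<1$ and $\gamma>0$, with $\gamma<1/L$ in the case of HBPPA. From a nonempty open set of starting pairs, the iterates converge to $0$, which is not a local minimizer.

**Example 2** (both starting points must be random). [O'Neill and Wright, 2019] ask what happens when $x^0=x^1$ is chosen at random. There is an instance of HBGD on $\mathbb R$, satisfying Assumptions 1 and 2, in which every run with $x^0=x^1\in[5,10]$ converges to a strict saddle.

## 4 Proofs

### 4.1 Proof of Lemma 2

**Choice of the ball.** Put $H=\gamma\nabla^2f(x^*)$ and write $He=-\lambda e$. Then $\lambda>0$, and $\sigma\lambda\le1$ because $x^*\in X_\sigma$. Consider the matrix polynomial

$$M(z)=(1-z)(1-\beta z)I+z^{1-\sigma}H.$$

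We have $M(z)e=p(z)e$ for a real quadratic $p$ with $p(0)=1-\sigma\lambda\ge0$ and $p(1)=-\lambda<0$. Hence $M(t)e=0$ for some $t\in[0,1)$.

The polynomial $\det M(z)$ has leading term $\beta^Nz^{2N}$, so it has finitely many zeros. Choose $\rho\in(t,1)$ so that none of them lies on the circle $|z|=\rho$, and set

$$K=\max_{|z|=\rho}\|M(z)^{-1}\|,\qquad \varepsilon=\frac{\rho-t}{K}.$$

Let $B$ be a closed ball around $x^*$ on which $\|\gamma\nabla^2f-H\|\le\varepsilon$.

**The estimate.** Let $d_k=x^k-y^k$. This sequence is bounded, $d_0=0$, and $d_1\in\mathbb Re$. Subtract the two recurrences (3). Since $x\mapsto Hx-\gamma\nabla f(x)$ is $\varepsilon$-Lipschitz on $B$, we get

$$d_{k+1}-(1+\beta)d_k+\beta d_{k-1}+Hd_{k+\sigma}=r_k,\qquad \|r_k\|\le\varepsilon\|d_{k+\sigma}\|,\qquad k\ge1. \tag{5}$$

For $|z|<1$, put

$$D(z)=\sum_{k\ge1}d_kz^{k-1},\qquad R(z)=\sum_{k\ge1}r_kz^k.$$

The bound in (5) and the inequality $\rho^k\le\rho^{k+\sigma-1}$ give $\|R\|_\rho\le\varepsilon\|D\|_\rho$.

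Since $d_0=0$, the left side of (5) is the coefficient of $z^k$ in $M(z)D(z)$ for every $k\ge1$. The constant coefficient is $M(0)d_1$, which equals $ce$ for some $c\in\mathbb R$. Thus

$$M(z)D(z)=ce+R(z). \tag{6}$$

Set $z=t$ and take the inner product with $e$. The left side vanishes, because $M(t)$ is symmetric and $M(t)e=0$. Using $\|r_k\|\le\rho^{-k}\|R\|_\rho$, we obtain

$$|c|\le\|R(t)\|\le\sum_{k\ge1}(t/\rho)^k\,\|R\|_\rho=\frac{t}{\rho-t}\|R\|_\rho.$$

On the circle $|z|=\rho$, equation (6) gives $\|D(z)\|\le K\|ce+R(z)\|$. By Parseval's identity (4),

$$\|D\|_\rho\le K\big(|c|+\|R\|_\rho\big)\le\frac{K\rho}{\rho-t}\|R\|_\rho\le\rho\|D\|_\rho.$$

Since $\|D\|_\rho$ is finite and $\rho<1$, it follows that $D=0$. ∎

### 4.2 Proof of Theorem 1

For a ball $B$ from Lemma 2, let $S_B$ be the set of starting pairs of trajectories that lie in $B$. These trajectories form a closed subset of the compact space $B^{\mathbb N}$, so $S_B$ is compact. By Lemma 2, each line in $\mathbb R^{2N}$ with direction $(0,e)$ meets $S_B$ at most once. Hence $S_B$ is null, by Fubini's theorem.

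Solving (3) for $x^{k-1}$ gives $(x^{k-1},x^k)=G(x^k,x^{k+1})$, where

$$G(u_0,u_1)=\Big(\frac{(1+\beta)u_0-u_1-\gamma\nabla f(u_\sigma)}{\beta},\;u_0\Big).$$

This map is $\mathcal C^1$, so it sends null sets to null sets.

By Lindelöf's lemma, the interiors of countably many balls $B_1,B_2,\dots$ from Lemma 2 cover $X_\sigma$. Suppose that a run converges to a strict saddle. The limit belongs to $X_\sigma$, so the run stays in some $B_j$ from some index $n$ on. Then $(x^n,x^{n+1})\in S_{B_j}$, and therefore

$$(x^0,x^1)\in\bigcup_{j}\bigcup_{n\ge0}G^n(S_{B_j}).$$

This is a countable union of null sets. ∎

### 4.3 Proof of Lemma 3

**Part 1: the gradients.** Put $v_k=x^k-x^{k-1}$ and $s_k=(\|v_k\|^2+\|v_{k+1}\|^2)^{1/2}$. Equation (3) reads $\gamma\nabla f(x^{k+\sigma})=\beta v_k-v_{k+1}$. Both algorithms satisfy

$$\gamma f(x^{k+1})-\gamma f(x^k)\le\beta\langle v_k,v_{k+1}\rangle-2a\|v_{k+1}\|^2. \tag{7}$$

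For HBGD this is Taylor's inequality at $x^k$, with $a=(2-\gamma L)/4$. For HBPPA it follows by comparing $u=x^{k+1}$ with $u=x^k$ in (2), with $a=1/4$. In both cases $\delta:=a-\beta/2$ is positive by Assumption 1.

Let $E_k=\gamma f(x^k)+a\|v_k\|^2$. Then

$$E_k-E_{k+1}\ge\delta s_k^2,\qquad \gamma\|\nabla f(x^k)\|\le(2+\gamma L)s_k. \tag{8}$$

The first inequality follows from (7) and $\langle v_k,v_{k+1}\rangle\le s_k^2/2$. The second follows from (3) and the Lipschitz continuity of $\nabla f$. Since $E_k$ is bounded below, $s_k\to0$, and so $\nabla f(x^k)\to0$.

**Part 2: the iterates.** We have $\gamma f(x^k)\le E_1$ for $k\ge1$, so the run is bounded by coercivity. Let $x^*$ be a cluster point. By Part 1, every cluster point is critical.

Suppose that the run does not converge to $x^*$. Then, for each small $r>0$, it passes infinitely often from $\{\|x-x^*\|<r\}$ to $\{\|x-x^*\|>2r\}$.

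*Isolated critical points.* The steps tend to zero, so the shell $\{r\le\|x-x^*\|\le2r\}$ contains infinitely many iterates. It therefore contains a critical point. As $r$ is arbitrarily small, $x^*$ is not isolated, a contradiction.

*Semi-algebraic $f$.* Normalize $f(x^*)=0$, so that $E_k$ decreases to $0$. Each $E_k$ is positive, since otherwise (8) would make the run eventually constant. Take $V$ and $\theta$ from Lemma 1, and take $r$ so small that $V$ contains the closed ball of radius $2r$ around $x^*$.

For all large $k$ with $x^k\in V$, Lemma 1, (8) and $2\theta\ge1$ give

$$E_k^\theta\le|\gamma f(x^k)|^\theta+(as_k^2)^\theta\le C's_k,$$

with $C'$ independent of $k$. For these $k$, concavity and (8) yield

$$E_k^{1-\theta}-E_{k+1}^{1-\theta}\ge(1-\theta)E_k^{-\theta}\,\delta s_k^2\ge\frac{(1-\theta)\delta}{C'}\|v_{k+1}\|.$$

The left side is nonnegative for every $k$, and its sum over all $k$ is finite. So the steps that start in $V$ have finite total length. But each of the infinitely many passages across the shell contributes at least $r$ to that length, a contradiction. ∎

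### 4.4 Proof of Theorem 2

By Lemma 3, the run converges to a critical point. By Theorem 1, with probability one this point is not a strict saddle. Both conclusions now follow from Definition 1. ∎

### 4.5 Verification of the Examples

**Example 1.** The stated regularity and growth follow from $f(x)=x^2+x-1+(1-x)/(1+x^2)$. Near zero, $f(x)=x^3+O(x^4)$ and $f'(x)=3x^2+O(x^3)$. Fix $q\in(\beta,1)$ and put $\eta=(1-q)(1-\beta/q)>0$. Choose $r>0$ such that $0<\gamma f'(x)<\eta x$ on $(0,r)$. We claim that the open condition

$$0<qx^{k-1}<x^k<x^{k-1}<r \tag{9}$$

passes from $k$ to $k+1$.

Since $q+\eta=1+\beta-\beta/q$, the point $y=x^k+\beta(x^k-x^{k-1})$ satisfies $(q+\eta)x^k<y<x^k$. For HBGD, it follows that $x^{k+1}=y-\gamma f'(x^k)$ lies in $(qx^k,x^k)$. For HBPPA, $x^{k+1}$ solves $u+\gamma f'(u)=y$. The left side is increasing in $u$, is below $y$ at $u=qx^k$, and is above $y$ at $u=x^k$. So again $x^{k+1}\in(qx^k,x^k)$.

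A run that satisfies (9) at $k=1$ therefore decreases to a limit in $[0,r)$. This limit is critical by (3), so it is $0$.

**Example 2.** Take $\gamma=1$ and $\beta=1/9$. Let $f$ be even, with continuous second derivative equal to $-1/10$ on $[0,1]$, to $3/2$ on $[2,3]$, and to $9/10$ on $[5,\infty)$, and affine on $[1,2]$ and $[3,5]$. Then $f$ is semi-algebraic and coercive, and $\gamma L=3/2<16/9=2(1-\beta)$.

Integration gives $f'(x)=-x/10$ on $[0,1]$ and $f'(x)=9x/10$ on $[5,\infty)$. If $x^0=x^1\in[5,10]$, substitution in (1) shows that $x^{k+1}=x^k/10$ for all $k\ge1$. The limit $0$ is a strict saddle, since $f''(0)<0$.

## 5 Conclusion

Saddle avoidance for both heavy-ball algorithms follows from the identity (6). Its value at one real point bounds the constant term, and its mean square on a circle then forces the two trajectories to agree. Fubini's theorem and the explicit backward recurrence make this local fact global. The restrictions on the stepsize and the global bound on the Hessian serve only to make the iterates converge.
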